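# Optimizing versus integrating over the image: error laws for registering sharp-edged particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Super Registration infers the shift between noisy images by optimizing a model of the latent image together with the shift. It was proposed as a way to reach the Cramér–Rao bound (CRB). We determine how far it can go when its model is exactly right. We study two frames of $m$ sharp-edged particles in white Gaussian noise. The particles have a known profile and unknown positions, and each lies in its own periodic tile. The tile width in pixels and the total signal-to-noise ratio of a particle must exceed a fixed constant.

Let $\nu$ be the CRB for one particle, in square pixels. Up to constant factors, the CRB for the shift is $\nu/m$, and the smallest possible worst-case mean squared error is $(\nu+\nu^2)/m$. The mean squared error of Super Registration is $\nu/m$ for $\nu\le1$, is $\nu^3/m$ for $1\le\nu\le m^{1/3}$, and is $\nu^2/m^{2/3}$ beyond. Its root-mean-square error can therefore grow as the cube of the noise, and it misses the optimum by an unbounded factor. Integrating over the same model attains the optimal order, and so does coarse-graining. As $m\to\infty$, however, the Bayesian evidence rejects the coarse-grained model.

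## I. Introduction

Low-dose imaging spreads a weak signal over frames which must be aligned before they can be combined. Clement, Bierbaum and Sethna [1] showed that the standard method, shifting one frame to match another, has an error that grows quadratically with noise and worsens with oversampling. They proposed Super Registration (SR), which fits a model image and the shift jointly by least squares. Their study suggests three principles:

1. With an adequate model, the error of SR is linear in the noise and reaches the CRB.
2. Optimizing over the image and integrating over it are interchangeable, by Laplace's method.
3. The model with the greatest evidence gives the most precise shift.

Their models are linear spaces of sinusoids or polynomials, and they recommend physical models of the imaged objects where these are available. It is natural to ask how well SR would do with a perfect physical model.

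Earlier work does not settle this. Cramér–Rao bounds are known for deterministic and Gaussian images [2], [3]. Shifts of unknown signals have been studied to second order in the smooth case [4], and Castillo and Cator [5] proved that not knowing a rough signal can slow the rate of convergence. Least squares is rate-optimal for a *known* discontinuous template [6], [7], and Arias-Castro and Zheng [7] raise the case of an unknown one. Optimizing over many nuisance parameters can make an estimator inconsistent or inefficient [8], which motivates integrating over alignments when estimating templates [9], [10]. Cube-root rates arise when a criterion has a smooth mean and Brownian fluctuations [11], as in *misspecified* change-point models [12]. We know of no earlier determination of the joint least-squares registration error for a correctly specified model with many unknown edges.

Here we find that error for images of particles, up to constant factors and uniformly in the noise, the resolution and the number of particles. We also find the limit for all estimators. The three principles fail by growing factors once a single particle cannot be located to within a pixel. Section II states the model and the results. Section III proves our main tool, a bound on the roughness of a Gaussian field at its own maximum. Section IV shows that the optimized and integrated likelihoods have comparable means but very different fluctuations. Section V derives the shift errors.

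## II. Model of image formation

### A. Particles with sharp edges

A tile is the torus $\mathbb T=(\mathbb R/\mathbb Z)^d$ with $d\ge1$, and $|t|$ is the distance from $t$ to $0$. Let $T_tp(x)=p(x-t)$. Let $P_\lambda$ keep the Fourier modes $k\in2\pi\mathbb Z^d$ with $|k|_\infty\le\pi\lambda$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb T)$ and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

A particle has a known real profile $p=P_np$, where $1\le n\le\infty$ is the resolution. Each frame consists of $m$ tiles:
$$\phi_i=T_{\theta_i}p+\sigma\xi_i,\qquad \psi_i=T_{\theta_i+\Delta}p+\sigma\xi_i',\qquad i=1,\dots,m. \tag{1}$$
The $\xi_i,\xi_i'$ are independent standard white noises. The positions $\theta_i\in\mathbb T$ and the shift $\Delta\in\mathbb T$ are unknown. Periodic tiles are our idealization of a field of well-separated particles.

For odd $n$, a tile is equivalent to $n^d$ pixels with independent noise of variance $n^d\sigma^2$, and $T_t$ is the Fourier shift of [1]. Raising $n$ at fixed $\sigma$ improves the resolution at a fixed total dose.

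Put
$$\rho(t)=\|T_tp-p\|,\qquad \omega_n(r)=\min(r,nr^2),\qquad \omega_\infty(r)=r.$$
We say that $p$ has *sharp edges*, with constant $A$, if for all $t$ and all balls $B(x,r)$,
$$A^{-1}\omega_n(|t|)\le\rho(t)^2\le A\,\omega_n(|t|), \tag{E1}$$
$$\int_{B(x,r)}|\nabla p|\le Ar^{d-1}. \tag{E2}$$
When $n=\infty$ the gradient is a measure.

Below, $c$ and $C$ are positive constants depending only on $d$, $A$ and the order of any moment involved. The symbol $\asymp$ means equality up to such constants. We often use that $\omega_n(r)/r$ is nondecreasing and $\omega_n(r)/r^2$ is nonincreasing.

**Lemma 1.** *Assume (E1). For all $\lambda>0$,*
$$\|(1-P_\lambda)p\|^2\le C/\lambda,\qquad \|\nabla P_\lambda p\|^2\le C\lambda. \tag{2}$$
*There is $\lambda_0=\lambda_0(d,A)$ such that $\|(T_t-1)P_\lambda p\|^2\asymp\omega_\lambda(|t|)$ for $\lambda_0\le\lambda\le n$.*

*Proof.* Average $\rho(t)^2=2\sum_k|p_k|^2(1-\cos k\cdot t)$ over $t\in[-1/\lambda,1/\lambda]^d$. The cosine averages to at most $1/\pi$ when $|k|_\infty>\pi\lambda$, which gives the first bound. For the second, take $t$ of length $1/\lambda$ along each axis and use $|e^{ix}-1|\ge2|x|/\pi$ for $|x|\le\pi$. The upper bound by $C\omega_\lambda$ follows.

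Let $t_0=C_0/\lambda$ with $C_0\ge1$ large. For $|t|\ge t_0$,
$$\|(T_t-1)P_\lambda p\|^2\ge|t|/A-4C/\lambda\ge|t|/2A.$$
Choose $\lambda_0=4C_0$, so that $t_0\le1/4$. For $0<|t|<t_0$, apply this bound to $jt$ with $j=\lceil t_0/|t|\rceil$. The triangle inequality gives $\|(T_t-1)P_\lambda p\|^2\ge t_0/(2Aj^2)\ge c\lambda|t|^2$. ∎

Every convex body $\Omega$ of diameter at most $1/4$ gives an example. For $p=1_\Omega$, the quantity $\rho(t)^2$ is the volume of $\Omega\triangle(\Omega+t)$. This volume is subadditive in $t$, is $O(|t|)$, and equals $2\,\mathrm{vol}\,\Omega$ for $|t|\ge1/4$. Hence (E1) holds with $n=\infty$, and convexity gives (E2).

Now image $\Omega$ through a square aperture, with transfer function $\prod_j(1-|k_j|/\pi n)_+$. This is convolution with a probability density, so (E2) survives. The transfer function lies between those of $2^{-d}P_{n/2}$ and $P_n$. Lemma 1 therefore gives (E1) for all large $n$, with a constant independent of $n$.

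### B. Two ways to remove the latent image

We give SR the correct model, with one copy of $p$ in each tile. Shifts preserve the norm, so least squares amounts to maximizing correlation. Optimizing over the image leaves, for each tile,
$$f_i^{\rm opt}(t)=\max_\theta\big[\langle\phi_i,T_\theta p\rangle+\langle\psi_i,T_{\theta+t}p\rangle\big]. \tag{3}$$
Integrating over the image, with uniform positions, leaves instead
$$f_i^{\rm int}(t)=\sigma^2\log\int_{\mathbb T}\exp\Big(\frac{\langle\phi_i,T_\theta p\rangle+\langle\psi_i,T_{\theta+t}p\rangle}{\sigma^2}\Big)\,d\theta. \tag{4}$$
Let $\hat\Delta_{\rm SR}$ and $\hat\Delta_{\rm int}$ be any measurable maximizers of $\sum_if_i^{\rm opt}$ and $\sum_if_i^{\rm int}$.

How precise should they be? For finite $n$, inverting the Fisher information of (1) gives the covariance bound $2\sigma^2Q^{-1}/m$, where $Q_{jk}=\langle\partial_jp,\partial_kp\rangle$. By (E1), the CRB is therefore of order $\sigma^2/(nm)$. Define
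$$\nu=n\sigma^2,\qquad \Lambda=\min(n,\sigma^{-2}),\qquad \ell=\sigma/\sqrt\Lambda.$$
Up to constants, $\nu$ is the CRB for one particle in square pixels. The length $\ell$ satisfies $\omega_n(\ell)=\sigma^2$ and $\ell\le1/\Lambda$. It is the scale on which one particle can be located.

**Theorem 1.** *There is $\Lambda_0=\Lambda_0(d,A)$ with the following property. If $p$ has sharp edges and $\Lambda\ge\Lambda_0$, then for every $m\ge1$ and all positions and shifts in (1),*
$$\mathbb E|\hat\Delta_{\rm SR}-\Delta|^2\asymp r_*^2:=\begin{cases}\sigma^2/(nm),&\nu\le1,\\ n\sigma^6/m,&1\le\nu\le m^{1/3},\\ \sigma^4/m^{2/3},&\nu\ge m^{1/3}.\end{cases} \tag{5}$$
*Moreover, $|\hat\Delta_{\rm SR}-\Delta|\ge cr_*$ with probability at least $c$.*

**Theorem 2.** *Under the same hypotheses,*
$$\inf_{\hat\Delta}\ \sup_{\theta_1,\dots,\theta_m,\Delta}\mathbb E|\hat\Delta-\Delta|^2\asymp\frac{\ell^2}m\asymp\frac1m\Big(\frac{\sigma^2}n+\sigma^4\Big),$$
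*where the infimum is over all estimators, biased or not. This order is attained by $\hat\Delta_{\rm int}$, and also by SR run with the coarse-grained profile $P_\Lambda p$.*

Multiplying by $n^2$ converts these formulas to the square pixels of the abstract. In the middle regime, the optimum is the geometric mean of the CRB and the mean squared error of SR.

The intuition is as follows. When $\nu>1$, a fitted edge lies about $\nu$ pixels from the true edge. It collects the full noise of a sharp edge, but on average only a fraction $1/\nu$ of the signal. The variance then exceeds the CRB by a factor $\nu^2$.

### C. Standard tools

We use two forms of *chaining* [13]. Let $G$ be a continuous random field on a ball of radius $r$ in $\mathbb R^d$, with $\|G(x)-G(y)\|_q\le a(|x-y|/r)^{1/2}$.

- If $q>2d$, the oscillation of $G$ on the ball has $L^q$ norm at most $Ca$.
- If $G$ is centered Gaussian and $q=2$, the oscillation exceeds $ax$ with probability at most $Ce^{-cx^2}$.

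The second form applies, with $a=C\sqrt{\omega_n(r)}$, to the stationary Gaussian field
$$X(\theta)=\langle\xi,T_\theta p\rangle .$$
We also use that a continuous Gaussian field on $\mathbb T$ with nondegenerate increments almost surely has a unique maximizer [11, Lemma 2.6].

## III. Roughness of the noise at a fitted position

At a fixed point, an increment of $X$ has size $\sqrt{\omega_n(|h|)}$. SR evaluates $X$ at a point selected by the noise itself. Bounding the increment there by the largest increment would cost a logarithm and spoil both sides of Theorem 1. We show that the selection costs only a constant.

For Brownian motion, the corresponding fact follows from the description of the path near its maximum [14]. That description is unavailable for our fields. We use perturbation and resampling instead, devices familiar from the study of near-maxima of Gaussian fields [15].

**Lemma 2.** *Assume (E1). For a continuous deterministic function $v$ on $\mathbb T$, let $\theta^v$ maximize $V=X+v$. For every $q\ge1$ and every $h$, uniformly in $v$ and $n$,*
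$$\|X(\theta^v+h)-X(\theta^v)\|_q\le C\sqrt{\omega_n(|h|)}.$$

*Proof.* In this proof $\lambda$ and $\kappa$ range over $1,2,4,\dots$. Let
$$U_\lambda(\theta)=\langle\xi,T_\theta(1-P_\lambda)p\rangle$$
be the high-frequency part of $X$. It is independent of $X-U_\lambda$, and $X-U_1$ is constant in $\theta$. Fix a finite $N$ with $1\le N\le n$, and set
$$M=\max\Big(1,\ \sup_v\max_{\lambda\le N}\sqrt\lambda\;\mathbb E|U_\lambda(\theta^v)|\Big).$$
This is finite because $\mathbb E\sup|U_\lambda|<\infty$. We will bound $M$ in terms of its own logarithm.

*Step 1: distant near-maxima are rare.* Fix $R\ge1/N$ and $\gamma>0$. Let $\mathcal E$ be the event that some $\theta'$ with $R\le|\theta'-\theta^v|\le2R$ has $V(\theta')\ge V(\theta^v)-\gamma$. We claim that
$$\mathbb P(\mathcal E)\le CM\gamma/\sqrt R. \tag{6}$$

For a small constant $c_1\le1$, let $\kappa$ be the largest dyadic number not exceeding $c_1/R$, or $1$ if there is none. Then $c_1/2R\le\kappa\le N$. By (E1) and (2), increments of $U_\kappa$ over distances in $[R,2R]$ have variance at least $cR$.

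Let $Y$ be an independent copy of $U_\kappa$, and let $s=\gamma/\sqrt R$. Then
$$\max(V+sY)-\max V\ge sY(\theta^v)+1_{\mathcal E}\big(s[Y(\theta')-Y(\theta^v)]-\gamma\big)_+ .$$
Conditioning on $X$ shows that the left side has mean at least $c\gamma\,\mathbb P(\mathcal E)$.

The left side is also at most $sY(\tilde\theta)$, where $\tilde\theta$ maximizes $V+sY$. The Gaussian field $Y-sU_\kappa$ is uncorrelated with $U_\kappa+sY$ and with $X-U_\kappa$, so it is independent of $\tilde\theta$. Therefore
$$\mathbb EY(\tilde\theta)=s\,\mathbb EU_\kappa(\tilde\theta)\le sM/\sqrt\kappa .$$
For the inequality we conditioned on $Y$ and applied the definition of $M$ to the function $v+sY$. Thus $c\gamma\,\mathbb P(\mathcal E)\le s^2M/\sqrt\kappa$, which proves (6).

*Step 2: resampling fine scales barely moves the maximum.* Fix $\lambda\le N$. Let $U'$ be an independent copy of $U_\lambda$, and now let $\theta'$ maximize $V'=V-U_\lambda+U'$. The fields $V'$ and $V$ have the same law, and $\theta'$ is independent of $U_\lambda$. Hence the nonnegative gap $V(\theta^v)-V(\theta')$ has mean
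$$\mathbb EU'(\theta')=\mathbb EU_\lambda(\theta^v)\le M/\sqrt\lambda .$$
For $R\ge1/\lambda$, Markov's inequality and (6) give
$$\mathbb P(R\le|\theta'-\theta^v|\le2R)\le\frac M{\gamma\sqrt\lambda}+\frac{CM\gamma}{\sqrt R}.$$
Take $\gamma=(R/\lambda)^{1/4}$ and sum over $R=2^jx/\lambda$ with $j\ge0$. For $x\ge1$ we obtain
$$\mathbb P(\lambda|\theta'-\theta^v|\ge x)\le CMx^{-1/4}. \tag{7}$$

*Step 3: a small displacement allows little selection.* Let $G$ be $\sqrt\lambda\,U_\lambda$ or a component of $\lambda^{-1/2}\nabla(U_\lambda-U_{2\lambda})$. It is independent of $\theta'$. By (E1) and (2), its variance is at most $C$, and its increments over $h$ have variance at most $C\lambda|h|$.

Cover $\mathbb T$ by cubes of side $1/\lambda$ centered at $\theta'+j/\lambda$ with $j\in\mathbb Z^d$. By chaining, $|G|$ exceeds $x\sqrt{\log(2+|j|)}$ on cube $j$ with probability at most $C(2+|j|)^{-cx^2}$. A union bound shows that
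$$\sup_\theta\frac{|G(\theta)|}{\sqrt{\log(2+\lambda|\theta-\theta'|)}}$$
has bounded moments of every order. By (7), $\log(2+\lambda|\theta^v-\theta'|)$ has $L^q$ norm at most $C\log(2+M)$. The Cauchy–Schwarz inequality now gives
$$\Big\|\sup_{|u|\le2d/\lambda}|G(\theta^v+u)|\Big\|_q\le C\sqrt{\log(2+M)}. \tag{8}$$
In particular $M\le C\sqrt{\log(2+M)}$, so $M\le C$ independently of $N$. The left side of (8) is therefore bounded by a constant for every $\lambda\le n$.

*Step 4: summing over scales.* For $h\ne0$, let $\kappa$ now be the smallest dyadic number that is at least $\min(n,1/|h|)$. Write
$$U_1=\sum_{\lambda<\kappa}(U_\lambda-U_{2\lambda})+U_\kappa .$$
By (8), term $\lambda$ has an increment at $\theta^v$ of norm at most $C|h|\sqrt\lambda$. These bounds sum to at most $C\sqrt{\omega_n(|h|)}$.

If $\kappa\ge n$, then $U_\kappa=0$. Otherwise $1/n<1/\kappa\le|h|\le2d/\kappa$, and (8) bounds the increment of $U_\kappa$ by $C/\sqrt\kappa\le C\sqrt{\omega_n(|h|)}$. ∎

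## IV. Statistical properties of one tile

By translation symmetry we may take all true positions and the true shift to be zero. Let $X'$ be the copy of $X$ generated by $\xi'$. After subtracting a term independent of $\theta$ and $t$, the bracket in (3) becomes
$$V_t(\theta)=\sigma[X(\theta)-X(0)]+\sigma[X'(\theta+t)-X'(0)]-\tfrac12D,\qquad D=\rho(\theta)^2+\rho(\theta+t)^2. \tag{9}$$
We may thus take $f^{\rm opt}(t)=\max V_t$ and $f^{\rm int}(t)=\sigma^2\log\int e^{V_t/\sigma^2}$. A statement about $f$ applies to both.

Let $\hat\theta_t$ maximize $V_t$. The function $Z=e^{V_0/\sigma^2}$ is the likelihood ratio for the particle's position, and $z=Z/\int Z$ is the posterior density. The *fitted position* $\vartheta$ means $\hat\theta_0$ for $f^{\rm opt}$, and a random draw from $z$ for $f^{\rm int}$.

We need two facts about the autocorrelation $\Gamma(t)=\langle p,T_tp\rangle=\|p\|^2-\rho(t)^2/2$. The triangle inequality gives
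$$|\Gamma(\theta+h)-\Gamma(\theta)|\le\rho(h)\,[\rho(\theta)+\rho(h)]. \tag{10}$$
Also, for each fixed $a>0$, every unit vector $e$ and every $t$,
$$\int\ell^{-d}e^{-a|u-t|/\ell}\,|\partial_e^2\Gamma|(du)\le C_a\Lambda. \tag{11}$$

If $\nu\le1$, (11) follows from $|\partial_e^2\Gamma|\le\|\nabla p\|^2\le Cn$. If $\nu>1$, note that $\partial_e^2\Gamma$ is, up to sign, the convolution of $\partial_ep$ with its reflection. By (E2) it has mass at most $C\ell^{d-1}$ on each ball of radius $\ell$. Summing over a cover by such balls gives $C_a/\ell=C_a\Lambda$. This is our only use of (E2).

### A. Localization

**Lemma 3.** *There is a random variable $W\ge1$ with $\mathbb P(W>x)\le Ce^{-cx}$ such that, for all $t$ and $\theta$:*

*(a) $f(t)-f(0)\le C\sigma^2W-c\rho(t)^2$;*

*(b) $\rho(\hat\theta_t+t)^2\le C[\rho(t)^2+\sigma^2W]$;*

*(c) $\|z(\theta)\|_q\le C\ell^{-d}e^{-c\rho(\theta)^2/\sigma^2}$;*

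*(d) $\vartheta$ has a density bounded by $C\ell^{-d}e^{-c|\theta|/\ell}$.*

*Proof.* Let $W$ be the least number $\ge1$ such that
$$\sigma|X(\theta)-X(0)|\le\rho(\theta)^2/8+\sigma^2W\quad\text{for all }\theta,$$
and likewise for $X'$. Suppose $W>x\ge1$. Then for some $j\ge0$, one of the two fields oscillates by at least $2^jx\sigma/16$ on the set $\{\rho^2\le2^jx\sigma^2\}$. By (E1) and chaining, this has probability at most $Ce^{-c2^jx}$. Summing over $j$ gives the tail bound.

From (9),
$$-\tfrac58D-2\sigma^2W\le V_t(\theta)\le-\tfrac38D+2\sigma^2W. \tag{12}$$
From (E1) and $\omega_n(\ell)=\sigma^2$,
$$c(|\theta|/\ell-1)\le\rho(\theta)^2/\sigma^2\le C(1+|\theta|/\ell)^2 . \tag{13}$$
Hence $\int e^{-a\rho^2/\sigma^2}\asymp\ell^d$ for each fixed $a>0$. Part (a) follows from (12), since $D\ge\rho(t)^2/4+\rho(\theta)^2/2$. Part (b) follows from (12) and $V_t(\hat\theta_t)\ge V_t(0)$.

For (c), put $B=B(\theta,\ell)$ and $y=\rho(\theta)/\sigma$. Then
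$$z(\theta)\le C\ell^{-d}\,e^{\operatorname{osc}_B\log Z}\int_Bz .$$
Chaining and (10) bound the $L^{2q}$ norm of the exponential by $Ce^{Cy}$. By (12), $\int_Bz\le\min(1,Ce^{4W-cy^2})$, which has $L^{2q}$ norm at most $Ce^{-cy^2}$. This proves (c), and with (13) it proves (d) for a posterior draw.

For $\hat\theta_0$ we use a change of measure of the kind used in [16]. By translation symmetry, for every Borel set $E$ and every $h$,
$$\mathbb P(\hat\theta_0\in E)=\mathbb E\big[1_E(\hat\theta_0+h)Z(-h)\big].$$
Averaging over $|h|\le\ell$ shows that $\hat\theta_0$ has a density bounded at $\theta$ by
$$C\ell^{-d}\,\Big\|\sup_{|h|\le\ell}Z(h)\Big\|_2\ \mathbb P\big(|\hat\theta_0|\ge|\theta|-\ell\big)^{1/2}.$$
The norm is bounded by chaining. By (b) and (13), $|\hat\theta_0|\le C\ell W$, which completes (d). ∎

Let $\hat\Delta$ be either estimator, and let $\bar W$ be the average of $W$ over the $m$ tiles. Part (a) and (13) give $|\hat\Delta|\le C\ell\bar W$. The fourth central moment of $\bar W$ is at most $Cm^{-2}$. So there is a constant $K\ge1$ with $\mathbb P(|\hat\Delta|>K\ell)\le Cm^{-2}$, and Cauchy–Schwarz gives
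$$\mathbb E\big[|\hat\Delta|^2;\ |\hat\Delta|>K\ell\big]\le C\ell^2/m. \tag{14}$$
We fix this $K$ and take $\Lambda_0\ge8K$. It remains to study shifts of size at most $2K\ell\le1/4$, for which $\rho\le C\sigma$.

### B. Mean of the two criteria

**Lemma 4.** *For both criteria and $|t|\le2K\ell$,*
$$\mu(t):=\mathbb E[f(0)-f(t)]\asymp\Lambda|t|^2 .$$

*Proof.* For $g\in L^2(\mathbb T)$ define
$$\Psi(g)=\mathbb E\max_\theta\big[\langle g,T_\theta p\rangle+\sqrt2\sigma X(\theta)\big].$$
For $f^{\rm int}$, replace the maximum by the log-integral in (4). In both cases $\Psi$ is convex and invariant under shifts of $g$. It has the subgradient $\nabla\Psi(g)=\mathbb E\,T_{\vartheta(g)}p$, where $\vartheta(g)$ is the corresponding maximizer or posterior draw.

The field $X+X'(\cdot+t)$ has the law of $\sqrt2X$. Therefore $\vartheta(2p)$ has the law of $\vartheta$, and
$$\mu(t)=\Psi(2p)-\Psi(p+T_tp)=\mu(-t).$$
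Write $\bar p=\nabla\Psi(2p)=\mathbb E\,T_\vartheta p$.

*Upper bound.* Let $\chi(t)=\langle\bar p,T_tp\rangle=\mathbb E\,\Gamma(t-\vartheta)$. Convexity gives $\mu(t)\le\chi(0)-\chi(t)$. Averaging over $\pm t$ gives
$$\mu(t)\le\chi(0)-\tfrac12\chi(t)-\tfrac12\chi(-t).$$
By Lemma 3(d) and (11), $|\partial_e^2\chi|\le C\Lambda$. Hence $\mu(t)\le C\Lambda|t|^2$.

*Lower bound.* We first show that $\nabla\Psi$ is Lipschitz on the ball $\|g-2p\|\le3\rho(t)$. For $g,g'$ in this ball, let $\mathcal L$ be the likelihood ratio of $g'+\sqrt2\sigma\xi$ to $g+\sqrt2\sigma\xi$. Then
$$\mathbb E(\mathcal L-1)^2=e^{\|g'-g\|^2/2\sigma^2}-1\le C\|g'-g\|^2/\sigma^2 .$$
Lemma 3(d) and (13) give $\|\rho(\vartheta)\|_4\le C\sigma$. Changing measure from $2p$ to $g$ then gives $\|\rho(\vartheta(g))\|_2\le C\sigma$. Since
$$\nabla\Psi(g')-\nabla\Psi(g)=\mathbb E\big[(T_{\vartheta(g)}p-p)(\mathcal L-1)\big],$$
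Cauchy–Schwarz gives a Lipschitz constant $\beta$ with $1\le\beta\le C$.

Put $w=\nabla\Psi(2p)-\nabla\Psi(2T_tp)=\bar p-T_t\bar p$ and $u=w/2\beta$. Note that $\|w\|\le\rho(t)$. Convexity and the Lipschitz bound give
$$2\Psi(p+T_tp)\le\Psi(2p-u)+\Psi(2T_tp+u)\le2\Psi(2p)-\langle w,u\rangle+\beta\|u\|^2 .$$
Thus $\mu(t)\ge\|w\|^2/8\beta$.

Finally, $\bar p_k=p_k\,\mathbb Ee^{-ik\cdot\vartheta}$ and $\mathbb E|\vartheta|\le C\ell\le C/\Lambda$. So $|\bar p_k|\ge|p_k|/2$ on the modes kept by $P_\lambda$, where $\lambda=c_2\Lambda$ for a small constant $c_2\le1$. Take $\Lambda_0\ge\lambda_0/c_2$. Lemma 1 then gives $\|w\|^2\ge c\,\omega_\lambda(|t|)\ge c\Lambda|t|^2$, because $\lambda|t|\le2K$. ∎

### C. Fluctuations of the two criteria

On average, then, optimization and integration behave alike. They differ in their fluctuations.

**Lemma 5.** *For $|s|,|t|\le2K\ell$ and $q\ge1$:*

*(a) $\|f^{\rm opt}(t)-f^{\rm opt}(s)\|_q\le C\sigma\sqrt{\omega_n(|t-s|)}$;*

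*(b) $\operatorname{Var}[f^{\rm opt}(t)-f^{\rm opt}(0)]\ge c\sigma^2\omega_n(|t|)$;*

*(c) $\|f^{\rm int}(t)-f^{\rm int}(s)\|_q\le C\sigma\sqrt\Lambda\,|t-s|$.*

*Proof.* Let $h=t-s$. In (a) and (c) it suffices to bound the negative part, since $s$ and $t$ can be exchanged.

(a) With $x=\hat\theta_s+s$,
$$f^{\rm opt}(t)-f^{\rm opt}(s)\ge V_t(\hat\theta_s)-V_s(\hat\theta_s)=\sigma[X'(x+h)-X'(x)]+\Gamma(x+h)-\Gamma(x). \tag{15}$$
Given $X$, the point $x$ maximizes $X'$ plus a fixed continuous function. Lemma 2 therefore bounds the noise term in $L^q$ by $C\sigma\rho(h)$. By (10) and Lemma 3(b), the remaining term obeys the same bound.

(b) The field $X_-=(X'-X)/\sqrt2$ has the law of $X$ and is independent of $V_0$. From (9),
$$V_h(\theta)-V_0(\theta)=\tfrac12[V_0(\theta+h)-V_0(\theta)]+\tfrac\sigma{\sqrt2}[X_-(\theta+h)-X_-(\theta)]. \tag{16}$$
Take $s=0$ and $\theta=\hat\theta_0$, so that (16) is the right side of (15).

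The last term of (16) is Gaussian with variance $\sigma^2\rho(t)^2/2$ and is independent of $V_0$. The first term is a function of $V_0$. It has $L^2$ norm at most $C\sigma\rho(t)$, by the bound on (15) and the triangle inequality. So $f^{\rm opt}(t)-f^{\rm opt}(0)\ge\sigma\rho(t)$ with probability at least $c$. Its mean is nonpositive by Lemma 4, which proves (b).

(c) Since $\rho(s)\le C\sigma$, the likelihood ratios between true shifts $0$ and $s$ have bounded second moments. By Cauchy–Schwarz and translation symmetry, it suffices to treat $s=0$ and $|h|\le4K\ell$. Jensen's inequality and (16) give
$$f^{\rm int}(h)-f^{\rm int}(0)\ge\frac{\sigma^2}2\int z\,\delta+\frac\sigma{\sqrt2}\int z(\theta)[X_-(\theta+h)-X_-(\theta)]\,d\theta, \tag{17}$$
where $\delta(\theta)=\log[z(\theta+h)/z(\theta)]$.

In the first term, the identity $\int ze^\delta=1$ cancels the first-order part:
$$\Big|\int z\delta\Big|=\int z(e^\delta-1-\delta)\le\int z\,\delta^2e^{|\delta|}.$$
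The variable $\delta(\theta)$ is Gaussian with standard deviation $\sqrt2\rho(h)/\sigma\le C$. By (10), its mean has size at most $C(1+\rho(\theta)/\sigma)\rho(h)/\sigma$. The inequalities of Minkowski and Hölder, with Lemma 3(c), bound the first term of (17) in $L^q$ by
$$C\rho(h)^2\le C\sigma^2|h|/\ell=C\sigma\sqrt\Lambda\,|h| .$$

Given $z$, the second term of (17) is centered Gaussian. Its standard deviation is at most $\sigma|h|\,\|\partial_e(z*p)\|$, where $e=h/|h|$. Now
$$\|\partial_e(z*p)\|^2=-\int\Big(\int z(\theta)z(\theta+u)\,d\theta\Big)\,\partial_e^2\Gamma(du).$$
By Lemma 3(c) and (13), the inner integral has $L^q$ norm at most $C\ell^{-d}e^{-c|u|/\ell}$. By (11), the whole expression has $L^q$ norm at most $C\Lambda$. This proves (c). ∎

## V. Precision of the inferred shift

For either criterion, write
$$F(t)=\sum_{i=1}^m[f_i(t)-f_i(0)]=H(t)-m\mu(t),$$
where $H$ is a sum of $m$ independent centered fields. By the Marcinkiewicz–Zygmund inequality, for $q\ge2$ the increments of $H$ obey the bounds of Lemma 5(a) and (c) multiplied by $C\sqrt m$. We take $q=2d+2$.

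### A. Error of Super Registration

*Proof of Theorem 1.* Put $S(r)=\sigma\sqrt{m\,\omega_n(r)}$. For $r\le2K\ell$, chaining gives
$$\Big\|\sup_{|t|\le r}|H(t)|\Big\|_q\le CS(r). \tag{18}$$
Following [11], we compare fluctuation with mean through the ratio
$$\eta(r)=\frac{S(r)}{m\Lambda r^2}.$$
Substitution shows that $r_*$ in (5) solves $\eta(r_*)=1$. The product $r\eta(r)$ is nonincreasing, and $\eta(\ell)=m^{-1/2}$. Hence $\ell/\sqrt m\le r_*\le\ell$.

For the upper bound, let $r_*\le r\le K\ell$. If $r<|\hat\Delta_{\rm SR}|\le2r$, then $F(\hat\Delta_{\rm SR})\ge0$ and Lemma 4 force $\sup_{|t|\le2r}H(t)\ge cm\Lambda r^2$. By (18), this has probability at most $C\eta(r)^4\le C(r_*/r)^4$. Summing over $r=2^jr_*$ and adding (14) gives $\mathbb E|\hat\Delta_{\rm SR}|^2\le Cr_*^2$.

For the lower bound, take any $t$ with $|t|=\varepsilon r_*$, where $\varepsilon\le1$, and put $S=S(|t|)$. By Lemma 5, $H(t)$ has variance at least $cS^2$ and fourth moment at most $CS^4$. It is centered, so Hölder's inequality gives $\mathbb EH(t)_+=\frac12\mathbb E|H(t)|\ge cS$. By the Paley–Zygmund inequality, there is $c_3>0$, independent of $\varepsilon$, such that
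$$\mathbb P\big(H(t)\ge3c_3S\big)\ge2c_3 .$$

Lemma 4 gives $m\mu(t)\le CS/\eta(|t|)\le C\varepsilon S$. Fix $\varepsilon$ so that this is at most $c_3S$. Next, $S(\varepsilon'|t|)\le\sqrt{\varepsilon'}\,S$ for $\varepsilon'\le1$. By (18), we can fix $\varepsilon'$ so that $H\le c_3S$ on the ball of radius $\varepsilon'|t|$, with probability at least $1-c_3$.

With probability at least $c_3$, both events occur. Then $F(t)\ge2c_3S$, while $F\le c_3S$ on that ball because $\mu\ge0$. On this event, every maximizer lies farther than $\varepsilon\varepsilon'r_*$ from the true shift. ∎

### B. Integration and coarse-graining reach the limit

*Proof of Theorem 2.* For $f^{\rm int}$, Lemma 5(c) gives (18) with $S(r)=\sigma r\sqrt{m\Lambda}$. The ratio becomes $\eta(r)=\ell/(r\sqrt m)$. The upper-bound argument above then yields $\mathbb E|\hat\Delta_{\rm int}|^2\le C\ell^2/m$.

SR with the profile $P_\Lambda p$ uses only $P_\Lambda\phi_i$ and $P_\Lambda\psi_i$. These modes follow model (1) with that profile. By Lemma 1, the profile satisfies (E1) at resolution $\Lambda$, with a constant depending only on $d$ and $A$. Since $\Lambda\sigma^2\le1$, condition (E2) is not needed. After enlarging $\Lambda_0$, Theorem 1 gives a mean squared error of order $\sigma^2/(\Lambda m)=\ell^2/m$.

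For the lower bound, draw the positions independently and uniformly. The log-likelihood of the shift is then $\sigma^{-2}\sum_if_i^{\rm int}(t)$ plus a constant. By Lemma 4, the Kullback–Leibler divergence between the data at shifts $0$ and $t$ is
$$m\mu(t)/\sigma^2\le Cm|t|^2/\ell^2 .$$
Choose $|t|=c\ell/\sqrt m$ so that this is at most $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the two shifts, any estimator therefore errs by at least $|t|/2$ with probability at least $1/4$. ∎

### C. The evidence selects a less precise model

For the standard method, [1] found that coarse-graining helps, and used the evidence to learn how much of it is needed. Theorem 2 shows that SR also benefits from coarse-graining. Does the evidence find the right amount?

**Corollary.** *Assume the hypotheses of Theorem 1, and fix $p$, $n<\infty$ and $\sigma$ with $\nu\ge1$. Choose among the profiles $P_\lambda p$ by maximum evidence, with uniform priors on the positions and the shift, and then run SR. For all large $m$, the mean squared error is at least $c\nu$ times that obtained with $P_\Lambda p$.*

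*Proof.* There are finitely many distinct candidate profiles, and their norms are distinct. By the law of large numbers, $m^{-1}\sum_i\|P_n\phi_i\|^2$ identifies the generating model with error probability tending to zero.

Maximum evidence minimizes the average error probability over the candidates, so it too is consistent. By translation symmetry, its error probability does not depend on the positions or the shift. It therefore selects $p$ itself with probability tending to one.

For large $m$ we have $\nu\le m^{1/3}$. The last statement of Theorem 1 then gives a squared error of at least $cn\sigma^6/m$, with probability at least $c-o(1)$. The profile $P_\Lambda p$ gives a mean squared error of at most $C\sigma^4/m$. ∎

## VI. Conclusion

We have found the error of Super Registration, and the limit for all methods, for two frames of sharp-edged particles of known profile in periodic tiles. When one particle can be located to within a pixel, SR reaches the CRB up to a constant, as [1] leads one to expect. At higher noise, no method has worst-case mean squared error below order $\nu$ times the CRB. SR loses a further factor of order $\min(\nu,m^{1/3})$, even though its model is correct.

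Better resolution at a fixed dose therefore harms SR, much as oversampling harms the standard method. With perfect resolution its error falls as $m^{-1/3}$, while the optimum falls as $m^{-1/2}$. The loss comes from committing to one sharp fitted image. Integration averages over the uncertain edge positions and removes the loss, and coarse-graining to the localization length does the same.

These results do not conflict with the simulations in [1], which use linear image models. They do limit what can be gained by replacing those models with better ones. We have not determined sharp constants, the dependence on the number of frames, or the error of SR when the profile must also be learned. The lower bound of Theorem 2 continues to hold in that last case, since knowing the profile can only help.
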